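# Spurious Switches in the Euler Approximation of Linear-Quadratic Control Problems with Bang-Bang Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex linear-quadratic problems with box constraints and smooth data, Euler's method reproduces the switching structure of a bang-bang control if the zeros of the switching function are interior and simple. We determine how badly this can fail at multiple zeros. If there are finitely many zeros, all interior and of order at most $k$, known error estimates limit the variation of the discrete optimal controls on $N$ steps to $O(N^{1-1/k})$. For every $k\ge2$ we construct a problem with polynomial data and at most six controls that attains this order. Each component of its optimal control switches at most once, but for all large $N$ its unique discrete solution jumps between the bounds at least $\frac12N^{1-1/k}$ times. With one control and polynomial data, the variation can exceed $N^\theta$ for any given $\theta<1$ if the zero has sufficiently high order. With constant data, six controls and zeros of order at most two, it can grow at least like $\log N$.

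## 1. Introduction

This paper concerns the control problem

$$
\text{(OQ)}\qquad
\begin{aligned}
&\min\ \tfrac12x(T)^TQx(T)+q^Tx(T)+\int_0^T\big[\tfrac12x^TW(t)x+w(t)^Tx+r(t)^Tu\big]dt\\
&\text{s.t.}\quad \dot x=A(t)x+B(t)u,\qquad x(0)=a,\qquad u(t)\in U ,
\end{aligned}
$$

where $x(t)\in\mathbb R^n$ and $U=\{u\in\mathbb R^m\mid b_l\le u\le b_u\}$ with $b_l<b_u$. The data $A,B,W,w,r$ are Lipschitz functions, and $Q$ and $W(t)$ are symmetric and positive semidefinite.

A direct discretization is often used to find out how many switches an optimal control has. Alt, Baier, Gerdts and Lempio [1, Theorem 5.2] justified this for Euler's method. They assume that the switching function has finitely many zeros, all interior and simple, and that $\dot B$ is Lipschitz. On fine grids the discrete switching function then has the same number of zeros. We ask what remains of this structural stability when the zeros are not simple.

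The error estimates of [1] and of its predecessor [2] do extend to multiple zeros. For zeros of order at most $k$ and mesh size $h$, the $L^1$-error of the controls is $O(h^{1/k})$. This was shown by Haunschmied, Pietrus and Veliov [9] for linear problems, where the order is already sharp, and by Seydenschwanz [13] for linear-quadratic problems. Later work treats higher order schemes [12] and nonlinear problems [3, 11]. Felgenhauer [7] proved a structural result for bang-singular-bang controls.

An $L^1$-estimate does not say whether the error consists of a few displaced switches or of many spurious ones. For smooth data and $W=0$ the number of switches stays bounded (see the remark in Section 2). Oscillating discrete controls are familiar on singular arcs, see e.g. [10]. We are not aware of earlier examples with smooth data in which the switching function has only finitely many zeros and the Euler controls have unbounded variation.

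The paper is arranged as follows. Section 2 introduces the discretization and derives the upper bound $O(N^{1-1/k})$ for the variation from the known error estimate. Section 3 contains two tools. In Section 4 we show that the upper bound is attained for every $k\ge2$, with polynomial data and at most six controls (Theorem 4.1). Thus double zeros can already turn a constant optimal control into a discrete one with order $\sqrt N$ switches. We also show that a single control gives exponents arbitrarily close to $1$, at zeros of high order (Theorem 4.2). Section 5 gives a logarithmic lower bound for a problem with constant data and six controls (Theorem 5.2). The rates in Theorems 4.2 and 5.2 are not claimed to be optimal. Section 6 presents a small explicit example.

Throughout, $c$ and $C$ are positive constants independent of $N$, and $\|u\|_1=\sum_i\int_0^T|u_i|\,dt$. We write $F(u)$ for the cost of the control $u$. The functional $F$ is convex, and its $L^2$-gradient is $\sigma[u]=r+B^T\lambda$, where

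$$-\dot\lambda=A^T\lambda+Wx+w,\qquad \lambda(T)=Qx(T)+q .$$

For an optimal control $u^*$ we call $\sigma=\sigma[u^*]$ the *switching function*. By the minimum principle, $u_i^*=b_{l,i}$ where $\sigma_i>0$ and $u_i^*=b_{u,i}$ where $\sigma_i<0$. We use two assumptions, the first of which is taken from [1].

**(A1)** The set $\Sigma$ of zeros of the components of $\sigma$ is finite and contained in $(0,T)$.

**(G$_k$)** If $\sigma_i(s)=0$, then $|\sigma_i(t)|\ge c|t-s|^k$ for $t$ near $s$.

## 2. Euler approximation

Let $h=T/N$ and $t_j=jh$. The discrete problem is

$$
\text{(OQ)}_N\qquad
\begin{aligned}
&\min\ \tfrac12x_N^TQx_N+q^Tx_N+h\sum_{j=0}^{N-1}\big[\tfrac12x_j^TW(t_j)x_j+w(t_j)^Tx_j+r(t_j)^Tu_j\big]\\
&\text{s.t.}\quad x_{j+1}=x_j+h[A(t_j)x_j+B(t_j)u_j],\qquad x_0=a,\qquad u_j\in U .
\end{aligned}
$$

We identify $(u_j)$ with a piecewise constant function and denote its discrete cost by $F_N(u)$. The discrete switching function is

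$$\sigma_h[u]_j=h^{-1}\nabla_{u_j}F_N(u)=r(t_j)+B(t_j)^T\lambda_{j+1},$$

where $\lambda_j=\lambda_{j+1}+h[A(t_j)^T\lambda_{j+1}+W(t_j)x_j+w(t_j)]$ and $\lambda_N=Qx_N+q$.

For a sequence we put $Dy_j=(y_{j+1}-y_j)/h$ and $\Delta y_j=D^2y_{j-1}$. Sums over $j$ run from $0$ to $N-1$ unless stated otherwise. The variation of a discrete control is

$$\mathrm V(u)=\sum_{i=1}^m\sum_{j=0}^{N-2}|u_{j+1,i}-u_{j,i}| .$$

A *full switch* is a jump of one component from one of its bounds to the other in a single step. There are at most $C\,\mathrm V(u)$ full switches.

The first estimate below is the one known from [9, 13]. We include a short proof, whose growth argument goes back to Felgenhauer [6].

**Theorem 2.1.** *Under (A1) and (G$_k$), every solution $u_h^*$ of (OQ)$_N$ satisfies*

$$\|u_h^*-u^*\|_1\le Ch^{1/k},\qquad \mathrm V(u_h^*)\le CN^{1-1/k}.$$

*Proof.* For admissible piecewise constant $u$, the derivatives of the exact state and adjoint are Lipschitz on each grid interval, uniformly in $u$ and $N$. The discrete Gronwall lemma therefore gives $|\sigma_h[u]_j-\sigma[u](t)|\le Ch$ on $[t_j,t_{j+1}]$.

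Let $v=u_h^*-u^*$. Discrete optimality gives $\sigma_h[u_h^*]_j^Tv(t)\le0$ on $[t_j,t_{j+1})$. By convexity of $F$,

$$\sum_i\int_0^T|\sigma_i||v_i|\,dt=\int_0^T\sigma^Tv\,dt\le\int_0^T\sigma[u_h^*]^Tv\,dt\le Ch\|v\|_1 .$$

The $\delta$-neighbourhood of $\Sigma$ contributes at most $C_0\delta$ to $\|v\|_1$, and outside it $|\sigma_i|\ge c\delta^k$. The choice $\delta=\|v\|_1/(2C_0)$ shows that the left side is at least $c\|v\|_1^{k+1}$. This proves the first estimate.

The cell averages of $u^*$ have variation at most $C$. Comparing $u_h^*$ with them gives $\mathrm V(u_h^*)\le C+2\|v\|_1/h$. ∎

*Remark.* Suppose in addition that $W=0$ and the data are smooth. Then the adjoint depends on the control only through its terminal value, which converges. By induction, the difference quotients of each order of $\sigma_h[u_h^*]$ converge uniformly to the corresponding derivatives of $\sigma$. Near a zero of order $l$ the $l$-th quotient has a strict sign, so there are at most $l$ discrete zeros and at most $l$ sign changes. Hence $\mathrm V(u_h^*)\le C$. The effects below are therefore due to the quadratic running cost.

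## 3. Auxiliary results

### 3.1. Difference relations generated by Euler's method

Euler's method violates the product rule by an explicit term. With polynomial data, this allows $h$ itself to appear as a coefficient of the discrete problem. We put $u_j=0$ for $j<0$.

**Lemma 3.1.** *Let $g,P_0,\dots,P_d$ be $\mathbb R^m$-valued polynomials in $(t,h)$. There is a problem (OQ) with polynomial data, independent of $N$, for which*

$$F(u)=\int_0^T\big[g(t,0)^Tu+\tfrac12y^2\big]dt,\qquad F_N(u)=h\sum_j\big[g(t_j,h)^Tu_j+\tfrac12y_j^2\big].$$

*Here the function $y$ solves $y^{(d+1)}=\sum_iP_i(t,0)^Tu$ with zero initial values. The sequence $(y_j)$ is given by $y_j=0$ for $j\le0$ and*

$$D^{d+1}y_j=\sum_{i=0}^dP_i(t_j,h)^Tu_{j+i},\qquad -d\le j\le N-d-2. \tag{3.1}$$

*The same holds with finitely many squared terms of this kind.*

*Proof.* By an *output* we mean a pair $\xi(t)=\Lambda(t)x(t)$, $\xi_j=\Lambda(t_j)x_j$. Here $\Lambda$ is a polynomial row vector, $x$ is the state of a linear system with polynomial coefficients and $x(0)=0$, and $x_j$ is its Euler approximation.

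Outputs can be added by stacking the systems. They can be integrated by adding a state; on the discrete side this applies the operator $(Sf)_j=h\sum_{0\le i<j}f_i$.

Next, add the states $\dot\eta=x+t(Ax+Bu)$, $\eta(0)=0$. Then $\eta(t)=tx(t)$. On the other hand, $\eta_{j+1}-\eta_j=hx_j+t_j(x_{j+1}-x_j)$ gives $\eta_j=(t_j-h)x_j$. So the output $\Lambda(tx-\eta)$ vanishes in continuous time and equals $h\xi_j$ on the grid.

It follows that for every polynomial $P(t,h)$ and every $l\ge1$, the sequence $S^l(P^Tu)$ is the discrete part of an output. Its continuous part is the $l$-fold integral of $P(t,0)^Tu$. The terminal value of $S(g^Tu)$ gives the linear term of the cost.

For the squared term, let $\tilde P_i(t,h)=P_i(t-ih,h)$ and take

$$y=\sum_{i=0}^d(1+hD)^iS^{d+1}(\tilde P_i^Tu)=\sum_{i=0}^d\sum_{l=0}^i\binom il h^lS^{d+1-l}(\tilde P_i^Tu).$$

This is an output, since $d+1-l\ge1$. It satisfies (3.1), since $1+hD$ is the forward shift. If $\Lambda$ is its row vector, put $W=\Lambda^T\Lambda$. For several squared terms, add these matrices. ∎

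We shall use (3.1) to introduce the mode $(-1)^j$. In a different setting, the creation of such modes by discretization is known from the theory of sampling zeros [4].

### 3.2. A singular arc of the discrete problem

Let $0<\varepsilon\le\frac14$ and $M=\lceil2\sqrt{\varepsilon/h}\,\rceil$. Let $G_0,\dots,G_{N-1}$ be real numbers such that

$$\varepsilon|\Delta G_j|\le1\quad(1\le j\le N-2),\qquad |G_j|\le h\ \Rightarrow\ M+1\le j\le N-M-2. \tag{3.2}$$

For $\alpha_j^\pm\in[0,2]$ and $\beta_j\in[0,4]$ define $y_0=0$, $Dy_j=\beta_j-\alpha_j^+-\alpha_j^-$, and

$$\Phi(\alpha^+,\alpha^-,\beta)=h\sum_j\big[(G_j-h)\alpha_j^++(G_j+h)\alpha_j^-+\varepsilon(G_j-h)\beta_j+\tfrac12y_j^2\big].$$

Where $|G_j|$ is small, the linear terms push $\alpha^+$ and $\alpha^-$ to opposite bounds. The next lemma shows that $\beta$ then stays close to their sum, and hence away from its own bounds.

**Lemma 3.2.** *Every minimizer of $\Phi$ has the following properties.*

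(a) *If $G_j>h$, then $\beta_j=0$. If $G_j<-h$, then $\beta_j=4$. If $G_j>-h/2$, then $\alpha_j^-=0$.*

(b) *Let $|G_j|\le h$. If $G_i<h$ for all $|i-j|\le M+1$, then $\beta_j\ge1$. If $G_i>-h/2$ for all $|i-j|\le M+1$, then $\beta_j\le3$.*

*The minimizer is unique if $\varepsilon$ is rational and each $G_j/h$ is zero or irrational.*

*Proof.* Put $\alpha_j=\alpha_j^++\alpha_j^-$ and $p_j=h\sum_{i=j+1}^{N-1}y_i$. Then

$$p_{-1}=p_0,\qquad p_{N-1}=0,\qquad \Delta p_j=\alpha_j-\beta_j\quad(0\le j\le N-2).$$

The derivatives of $\Phi/h$ with respect to $\alpha_j^\pm$ and $\beta_j$ are

$$s_j^\pm=G_j\mp h-p_j,\qquad s_j=\varepsilon(G_j-h)+p_j .$$

At a minimizer, a variable above its lower bound has derivative $\le0$, and a variable below its upper bound has derivative $\ge0$. Note that $s_j^-=s_j^++2h$.

We first show that

$$0\le p_j\le2\varepsilon h . \tag{3.3}$$

Suppose that $p$ has a positive maximum, and let $j$ be the last index at which it is attained. Then $\Delta p_j<0$, that is, $\beta_j>\alpha_j$. Hence $\beta_j>0$ and $\alpha_j<4$, so $s_j\le0\le s_j^-$. The second inequality gives $G_j\ge-h$. The first then gives $p_j\le\varepsilon(h-G_j)\le2\varepsilon h$.

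At the last index of a negative minimum we get $\beta_j<\alpha_j$ in the same way, so $s_j^+\le0\le s_j$. Since $p_j<0$, these inequalities give both $G_j<h$ and $G_j>h$. This contradiction proves (3.3).

Part (a) follows from (3.3) and the signs of $s_j$ and $s_j^-$. Likewise, $G_j<h$ implies $s_j^+<0$ and hence $\alpha_j\ge2$.

For (b) we use the identity

$$\Delta s_i=\varepsilon\Delta G_i+\alpha_i-\beta_i \tag{3.4}$$

and a discrete form of the nondegeneracy argument for obstacle problems (compare [5]).

Let $G_i<h$ for $|i-j|\le M+1$. Then $s_i<2\varepsilon h$ for these $i$. For $|i-j|\le M$, the inequality $s_i>0$ implies $\beta_i=0$ and thus $\Delta s_i\ge1$.

Suppose that $s_l>0$ for some $l\in\{j-1,j,j+1\}$. Then $s$ increases by at least $h^2/2$ towards one of the two neighbours of $l$. By induction it stays positive in that direction, and the first $M$ increments are at least $\frac12h^2,\frac32h^2,\dots$. After $M$ steps it exceeds $M^2h^2/2\ge2\varepsilon h$, which is impossible. Thus $s_{j-1},s_j,s_{j+1}\le0$. If $s_j<0$, then $\beta_j=4$. If $s_j=0$, then $\Delta s_j\le0$, and (3.4) gives $\beta_j\ge1$.

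Now let $G_i>-h/2$ for $|i-j|\le M+1$. Then $\alpha_i\le2$ and $s_i>-2\varepsilon h$ for these $i$. For $|i-j|\le M$, the inequality $s_i<0$ implies $\beta_i=4$ and thus $\Delta s_i\le-1$. The same argument applied to $-s$ gives $s_{j-1},s_j,s_{j+1}\ge0$. So either $\beta_j=0$ or $\Delta s_j\ge0$, and in both cases $\beta_j\le3$.

It remains to prove uniqueness. By strict convexity in $y$, all minimizers have the same $y_0,\dots,y_{N-1}$. Hence they have the same $s$ and $s^\pm$, and the same $\beta_j-\alpha_j$ for $j\le N-2$. If two of $s_j,s_j^+,s_j^-$ vanished, then $G_j/h$ would equal $1$ or $-(1-\varepsilon)/(1+\varepsilon)$, which is excluded. So at least two of the three variables are fixed by signs, and the third is fixed by $\beta_j-\alpha_j$. For $j=N-1$ none of the three derivatives vanishes, because $p_j=0$ and $|G_j|>h$. ∎

## 4. Lower bounds for polynomial data

From now on $T=2$, and $N$ is sufficiently large. Let

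$$\varphi(t,h)=(t-1)(t-1-h/2),\qquad j_0=\lceil N/2\rceil .$$

Since $t_j-1=(2j-N)h/2$, we have

$$\varphi(t_{j_0},h)=0,\qquad \varphi(t_j,h)\ge h^2/2\quad\text{for all integers } j\ne j_0. \tag{4.1}$$

Multiplying a difference relation by $\varphi$ therefore suspends it at exactly one grid point.

### 4.1. The exact order

**Theorem 4.1.** *For every integer $k\ge2$ there is a problem (OQ) with polynomial data and $m=6$ that has the following properties.*

(i) *The optimal control is unique, and each $\sigma_i$ is a positive multiple of $(1-t)^k$. In particular, (A1) and (G$_k$) hold. For even $k$ we have $u^*\equiv0$, and for odd $k$ each component of $u^*$ switches once.*

(ii) *For all sufficiently large $N$, Problem (OQ)$_N$ has a unique solution, and this solution has at least $\frac12N^{1-1/k}$ full switches.*

*For even $k$ one can take $m=4$.*

*Proof.* **The problem.** Put

$$G(t)=\frac{(1-t)^k}{\sqrt2},\qquad G_j=G(t_j),\qquad \varepsilon=(10k)^{-2},\qquad\gamma=2^{-k}.$$

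The control is

$$u=(\alpha^+,\alpha^-,\omega,\tilde\omega,e^+,e^-)\in[0,2]^2\times[0,1]\times[0,3]\times[0,1]^2,$$

and we write $\beta=\omega+\tilde\omega$ and $e=e^++e^-$. Lemma 3.1 provides a problem whose discrete cost is

$$F_N(u)=\Phi(\alpha^+,\alpha^-,\beta)+h\sum_j\big[(G_j-\gamma h)e_j^++(G_j+\gamma h)e_j^-\big]+\frac h2\sum_jz_j^2, \tag{4.2}$$

where $z_j=0$ for $j\le0$ and $D^2z_j=\varphi(t_j,h)(\omega_j+\omega_{j+1}-e_j)$ for $-1\le j\le N-3$.

Its continuous cost is

$$F(u)=\int_0^2\big[G(t)(\alpha^++\alpha^-+\varepsilon\beta+e)+\tfrac12y^2+\tfrac12z^2\big]dt,$$

where $\dot y=\beta-\alpha^+-\alpha^-$ and $\ddot z=(t-1)^2(2\omega-e)$, with zero initial values.

The linear part of $F$ has a unique minimizer $u^*$. It equals $0$ where $G>0$ and the upper bound where $G<0$. This control gives $y=z=0$. Hence it is the unique optimal control, and $\sigma=G\cdot(1,1,\varepsilon,\varepsilon,1,1)^T$. This proves (i).

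For (ii) we show that exactly one control minimizes all three terms of (4.2) simultaneously. That control is then the unique solution of (OQ)$_N$.

**The first term.** Let $\ell=(\sqrt2h)^{1/k}$. Then $|G(t)|\le h$ means $|t-1|\le\ell$, and $|G(t)|<\gamma h$ means $|t-1|<\ell/2$. Since $\ell\ge\sqrt h$,

$$(M+1)h\le\sqrt h/10+2h\le\ell/8 .$$

Together with $|G''|\le k^2$ this gives (3.2). Each $G_j/h$ is zero or irrational, so $\Phi$ has a unique minimizer $(\alpha^+,\alpha^-,\beta)$.

Within distance $\ell/8$ of a point where $G<\gamma h$ we have $G<(5/8)^kh<h/2$. The same statement holds for $-G$. Parts (a) and (b) of Lemma 3.2 therefore give

$$G_j<\gamma h\ \Rightarrow\ \beta_j\ge1,\qquad\qquad G_j>-\gamma h\ \Rightarrow\ \beta_j\le3. \tag{4.3}$$

**The second term.** Since $G_j\ne\pm\gamma h$, this term also has a unique minimizer. Let

$$J=\{j:|G_j|<\gamma h\}=\{j_1,\dots,j_2\},$$

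and note that $j_0\in J$. Put $\nu=0$ for even $k$ and $\nu=1$ for odd $k$. The minimizer has $e_j=0$ for $j<j_1$, $e_j=1$ for $j\in J$, and $e_j=2\nu$ for $j>j_2$.

**The third term.** By (4.1), this term vanishes exactly when

$$\omega_j+\omega_{j+1}=e_j\qquad(-1\le j\le N-3,\ j\ne j_0). \tag{4.4}$$

As $0\le\omega_j\le1$, the equations with $j\notin J$ are equivalent to $\omega_j=0$ for $j\le j_1$ and $\omega_j=\nu$ for $j_2<j\le N-2$. The remaining equations determine $\omega$ forwards from $j_1$ to $j_0$, and backwards from $j_2+1$ to $j_0+1$. On both stretches $\omega$ alternates between $0$ and $1$. The last value $\omega_{N-1}=\nu$ is forced by $\beta_{N-1}=4\nu$.

**Admissibility.** It remains to check that $\tilde\omega_j=\beta_j-\omega_j$ lies in $[0,3]$. If $\omega_j=1$, then $G_j<\gamma h$, and (4.3) gives $1\le\beta_j\le4$. If $\omega_j=0$, then $G_j>-\gamma h$, and (4.3) gives $0\le\beta_j\le3$.

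So the control is admissible, and it is the unique discrete solution. Its component $\omega$ has a full switch at every $j\in J\setminus\{j_0\}$. The number of these indices is at least

$$\ell/h-2=2^{3/(2k)-1}N^{1-1/k}-2\ge\tfrac12N^{1-1/k}.$$

For even $k$, the components $\alpha^-$ and $e^-$ vanish in both the continuous and the discrete solution, so they can be deleted. ∎

By Theorems 2.1 and 4.1, the worst-case order under (A1) and (G$_k$) is exactly $N^{1-1/k}$ for every $k\ge 2$. This holds both for the variation and for the number of full switches.

### 4.2. Scalar controls

**Theorem 4.2.** *For every odd $\kappa\ge3$ there is a problem (OQ) with polynomial data, $m=1$ and $U=[0,1]$ whose unique optimal control is $u^*\equiv0$, with $\sigma(t)=(1-t)^{15\kappa+1}$. For all sufficiently large $N$, every solution of (OQ)$_N$ satisfies*

$$\mathrm V(u_h^*)\ge cN^{1-1/\kappa}.$$

*Proof.* Let $k=15\kappa+1$, which is even. Let $\rho(t)=1-(1-t)^{\kappa-1}$, so that $0\le\rho\le1$ on $[0,2]$. Lemma 3.1 gives a problem with

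$$F_N(u)=h\sum_j\big[((1-t_j)^k-h^{15})u_j+\tfrac12y_j^2\big],\qquad D^3y_j=\varphi(t_j,h)\big(u_{j+2}-\rho(t_j)u_j\big).$$

Its continuous cost is $\int_0^2[(1-t)^ku+\frac12y^2]\,dt$. This proves the statements about $u^*$ and $\sigma$.

We construct a comparison control $\bar u$. For $i\ge1$ with $j_0+2i\le N-1$ put

$$\bar u_{j_0+2i}=\prod_{l=1}^{i-1}\rho(t_{j_0+2l}),$$

and put $\bar u_j=0$ for all other $j$. By (4.1), this control gives $y_j\equiv0$.

Let $\ell=h^{1/\kappa}$. We have $2lh\le t_{j_0+2l}-1\le(2l+\frac12)h$. For $i\le\ell/(4h)$ this implies

$$\bar u_{j_0+2i}\ge1-\frac{\ell}{4h}\Big(\frac\ell2\Big)^{\kappa-1}\ge\frac12 .$$

For all $i$ it implies

$$\bar u_{j_0+2i}\le\exp\Big(-\sum_{l=1}^{i-1}(2lh)^{\kappa-1}\Big)\le\exp\Big(-\frac1\kappa\Big(\frac{(i-1)h}{\ell}\Big)^\kappa\Big).$$

Therefore $h\sum_j\bar u_j\ge\ell/10$ and $h\sum_j(1-t_j)^k\bar u_j\le C\ell^{k+1}=Ch^{15}\ell^2$. It follows that $F_N(\bar u)\le-h^{15}\ell/20$.

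Let $u$ be any discrete solution. From $F_N(u)\le F_N(\bar u)$ and $h\sum_ju_j\le2$ we obtain

$$\sum_ju_j\ge\frac{\ell}{20h},\qquad h\sum_jy_j^2\le4h^{15}.$$

Thus $|y_j|\le2h^7$ and $|D^3y_j|\le16h^4$. By (4.1),

$$|u_{j+2}-\rho(t_j)u_j|\le32h^2\qquad(-2\le j\le N-4,\ j\ne j_0).$$

We apply this along the indices with $j-j_0$ odd, starting from $u_{-2}=0$ or $u_{-1}=0$. At most $N/2$ steps are needed, so $u_j\le32h$ for all such $j\le N-2$. The sum of all $u_j$ with $j-j_0$ odd is therefore at most $33$. Consequently,

$$\mathrm V(u)\ge\sum_{\substack{0\le j\le N-2\\ j-j_0\text{ even}}}(u_j-u_{j+1})\ge\frac{\ell}{20h}-67\ge cN^{1-1/\kappa}.\qquad∎$$

## 5. A lower bound for constant data

Lemma 3.1 needs time-dependent coefficients. For constant data we use a different source of oscillation: we place a rescaled Fuller problem inside the discrete singular arc of Lemma 3.2.

We use the following classical facts (Fuller [8]; Zelikin and Borisov [14, Chapter 2]). Consider the minimization of $\int_0^\infty X^2d\tau$ subject to $|X''|\le1$ and $(X,X')(0)=\xi\ne0$.

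- The optimal state and its adjoint vanish from a finite time $\Theta(\xi)$ on, and $\Theta$ is bounded on bounded sets.
- Before that time, $X''$ takes the values $\pm1$ alternately on infinitely many consecutive intervals. From the second interval on, their lengths form a geometric progression.

Since the adjoint vanishes, strict convexity shows that the same function is the unique minimizer on $[0,R]$ with free right end whenever $R\ge\Theta(\xi)$.

Let $H$ be the Heaviside function, and let $K=\{Z\in W^2_\infty(-R,R):|Z''|\le1\}$. This set is closed and convex in $L^2(-R,R)$.

**Lemma 5.1.** *For sufficiently large $R$, the $L^2$-projection $Z^*$ of $H$ onto $K$ equals $H$ for $R-1\le|\tau|\le R$. Moreover, there are $c_0>0$, $\varrho\in(0,1)$ and consecutive intervals $I_1,I_2,\ldots\subset(0,R)$ such that $|I_i|=c_0\varrho^i$ and $(Z^*)''=(-1)^i$ on $I_i$.*

*Proof.* Let $R\ge2$. Consider the $C^1$ function that vanishes for $\tau\le-1$ and has second derivative $1$ on $(-1,0)$, $-1$ on $(0,1)$ and $0$ afterwards. It lies in $K$, and its distance from $H$ is at most $1$. So $\|Z^*-1\|_{L^2(0,1)}\le1$. Together with $|(Z^*)''|\le1$, this bounds $(Z^*)'(0)$ independently of $R$.

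By uniqueness of the projection, $Z^*(-\tau)=1-Z^*(\tau)$. Hence $X=Z^*-1$ has the initial state $\xi=(-\frac12,(Z^*)'(0))\ne0$, which lies in a fixed bounded set. Among functions with this initial state and $|X''|\le1$, it minimizes $\int_0^RX^2d\tau$. Choose $R\ge1+\sup\Theta$, where the supremum is taken over that bounded set, and apply the facts above. ∎

**Theorem 5.2.** *There is a problem (OQ) with constant data, $n=9$ and $m=6$ that has the following properties. Its optimal control is unique, each component switches at most once, and (A1) and (G$_2$) hold. For all sufficiently large $N$, every solution of (OQ)$_N$ satisfies*

$$\mathrm V(u_h^*)\ge c\log N .$$

*Proof.* **The problem.** Fix $R$ as in Lemma 5.1, and put $\mu=1/(32R^2)$ and $\varepsilon=1/400$. The control is

$$u=(\alpha,\omega^+,\omega^-,\tilde\omega,e^+,e^-)\in[0,2]\times[0,1]^2\times[0,2]\times[0,1]^2 .$$

Write $\beta=\omega^++\omega^-+\tilde\omega$ and $v=\omega^+-\omega^-$. With zero initial values, let

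$$\dot y=\beta-\alpha,\qquad\ddot z=v,\qquad\dot E=e^+-e^-,$$

and let

$$F(u)=\int_0^2\Big[(1-t)^2\big(\alpha+\varepsilon\beta+\tfrac34(e^+-e^-)\big)+(1-t)(e^++e^-)+\tfrac12y^2+\tfrac12(z-\mu E)^2\Big]dt .$$

The two time-dependent terms are represented as terminal costs. If $\dot\xi_1=\psi$, $\dot\xi_2=\xi_1$, $\dot\xi_3=\xi_2$ and $\xi(0)=0$, then

$$\int_0^2(1-t)\psi\,dt=(\xi_2-\xi_1)(2),\qquad\int_0^2(1-t)^2\psi\,dt=(2\xi_3-2\xi_2+\xi_1)(2). \tag{5.1}$$

We use one chain of length two and one of length three. This gives a problem with constant data and nine states.

The linear part of $F$ has the unique minimizer $\alpha=\omega^\pm=\tilde\omega=0$, $e^\pm=H(t-1)$. For this control both squared terms vanish, so it is the unique optimal control. Each component of $\sigma$ equals $(1-t)^2$, $\varepsilon(1-t)^2$ or $(1-t)(1\pm\frac34(1-t))$. Hence (A1) and (G$_2$) hold.

**The discrete cost.** Let $\theta_j=1-t_{j+1}$ and $G_j=\theta_j(\theta_j-h)$. Euler's method gives

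$$\xi_{i,N}=h^i\sum_j\binom{N-1-j}{i-1}\psi_j .$$

So the weights $1-t$ and $(1-t)^2$ in (5.1) become $\theta_j$ and $G_j-h$. With $g_j^\pm=\theta_j\pm\frac34(G_j-h)$ we obtain

$$F_N(u)=\Phi(\alpha,0,\beta)+h\sum_j\big(g_j^+e_j^++g_j^-e_j^-\big)+\frac h2\sum_j(z_j-\mu E_j)^2 . \tag{5.2}$$

We have $\Delta G_j=2$, $G_j\ge-h^2/4$ and $(M+1)h\le\sqrt h/8$, and (3.2) holds. By Lemma 3.2, $\Phi$ has a minimizer of the form $(\bar\alpha,0,\bar\beta)$, and

$$1\le\bar\beta_j\le3\qquad\text{if }|t_j-1|\le\sqrt h/2. \tag{5.3}$$

Next we claim that $|g_j^\pm|\ge h/5$, and that $g_j^\pm$ has the sign of $\theta_j\mp\frac34h$. Write

$$g_j^\pm=\theta_j\big(1\pm\tfrac34(\theta_j-h)\big)\mp\tfrac34h .$$

The factor multiplying $\theta_j$ is at least $\frac15$, which settles the case $|\theta_j|\ge5h$. In the other case $g_j^\pm=\theta_j\mp\frac34h+O(h^2)$, and the claim follows from $\theta_j\in\frac h2\mathbb Z$.

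Thus the second term of (5.2) has a unique minimizer $(\bar e^+,\bar e^-)$. The difference $\bar e_j^+-\bar e_j^-$ equals $1$ if $|\theta_j|<\frac34h$ and $0$ otherwise. The number $m_N$ of indices with $|\theta_j|<\frac34h$ is $1$ or $2$. Let $\bar E$ be the corresponding discrete state, and define

$$L=\sqrt{\mu m_Nh},\qquad\eta=h/L,\qquad\tau_j=(t_j-1)/L,\qquad H_j=\mu\bar E_j/L^2 .$$

Both $L$ and $\eta$ have exact order $\sqrt h$, and $RL\le\sqrt h/4$. Moreover $0\le H_j\le1$, and $H_j=H(\tau_j)$ whenever $|\tau_j|\ge\eta$.

**A comparison control.** Extend $Z^*$ by $H$ to the real line, and put $\bar z_j=L^2Z^*(\tau_j)$ and $\bar v_j=D^2\bar z_j$. Then $|\bar v_j|\le1$, and $\bar v_j=0$ outside the range of indices in (5.3).

In that range we choose $\bar\omega_j^\pm=(1\pm\bar v_j)/2$, and elsewhere $\bar\omega_j^\pm=\bar\beta_j/4$. The component $\tilde\omega$ receives the remainder $\bar\beta_j-\bar\omega_j^+-\bar\omega_j^-$, which lies in $[0,2]$ by (5.3).

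Together with $\bar\alpha$ and $\bar e^\pm$, this is an admissible control that minimizes the first two terms of (5.2). Its third term is a Riemann sum and equals $\frac12L^5(\Gamma+O(\eta))$, where $\Gamma=\|Z^*-H\|^2_{L^2(-R,R)}$.

Every discrete solution $u$ therefore satisfies

$$\frac h5\sum_\pm\|e^\pm-\bar e^\pm\|_1+\frac h2\sum_j(z_j-\mu E_j)^2\le\frac12L^5(\Gamma+C\eta).$$

The first term gives $|E_j-\bar E_j|\le Ch^{3/2}$, so $|\mu E_j/L^2-H_j|\le C\eta$. With $Z_j=z_j/L^2$, the second term and the triangle inequality then give

$$\eta\sum_{|\tau_j|\le R+1}(Z_j-H_j)^2\le\Gamma+C\eta. \tag{5.4}$$

**Counting oscillations.** The second difference quotients of $Z_j$ with step $\eta$ are the numbers $v_j\in[-1,1]$. By (5.4), each of the intervals $[-1,-\frac12]$ and $[\frac12,1]$ contains a point $\tau_j$ with $|Z_j|\le C$. So some first difference quotient between these points is bounded. Hence $Z_j$ and its first difference quotients are uniformly bounded for $|\tau_j|\le R+1$.

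Let $Z$ be the $C^1$ piecewise quadratic function with

$$Z(\tau_j)=\tfrac12(Z_j+Z_{j+1}),\qquad Z'(\tau_j)=(Z_{j+1}-Z_j)/\eta,\qquad Z''=v_j\ \text{ on }(\tau_j,\tau_{j+1}).$$

Then $Z\in K$, and $|Z-Z_j|\le C\eta$ on every cell $[\tau_j,\tau_{j+1}]$ that meets $[-R,R]$. So (5.4) gives $\|Z-H\|^2\le\Gamma+C\eta$ in $L^2(-R,R)$. Since $Z^*$ is the projection of $H$ onto $K$,

$$\|Z-Z^*\|^2\le\|Z-H\|^2-\Gamma\le C\eta .$$

Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ and integral $1$. Let $\chi_i$ be its rescaling to $I_i$, again with integral $1$. Two integrations by parts give

$$\Big|\int\chi_iZ''d\tau-(-1)^i\Big|\le\|\chi_i''\|\,\|Z-Z^*\|\le C\varrho^{-5i/2}\eta^{1/2}.$$

Since $\eta\le CN^{-1/2}$, the right side is at most $\frac12$ for all $i\le c\log N$. For each such $i$, the function $(-1)^iZ''$ takes a value $\ge\frac12$ on $I_i$. Hence $v=\omega^+-\omega^-$ passes between values $\le-\frac12$ and $\ge\frac12$ at least $c\log N-2$ times. As $\mathrm V(u)\ge\mathrm V(v)$, the theorem follows. ∎

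## 6. An explicit example

For $k=2$ and odd $N$, the factor $\varphi$ in Theorem 4.1 is not needed, and five states suffice.

**Example 6.1.** Let $T=2$, $x(0)=0$ and $u\in[0,2]\times[0,1]\times[0,3]\times[0,1]$. Put $\psi=u_1+(u_2+u_3)/400$. We minimize

$$\int_0^2\Big[\frac{(1-t)^2}{\sqrt2}(\psi+u_4)+x_5-(2-t)\Big(\psi+\frac{u_4}4\Big)+\frac12x_1^2+\frac12(x_4+tx_2)^2\Big]dt$$

subject to

$$\dot x_1=u_2+u_3-u_1,\quad\dot x_2=u_2,\quad\dot x_3=u_2-u_4,\quad\dot x_4=x_3-tu_2,\quad\dot x_5=\psi+\frac{u_4}4 .$$

The second and third terms of the integrand cancel after integration by parts. The unique optimal control is therefore $u^*\equiv0$. Each component of $\sigma$ has a double zero at $t=1$ and no other zero.

In the discrete problem these two terms leave the remainder $-h^2\sum_j(\psi_j+u_{j,4}/4)$. Moreover, $z_j=x_{j,4}+t_jx_{j,2}$ satisfies

$$D^2z_j=u_{j,2}+u_{j+1,2}-u_{j,4}.$$

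So the discrete cost is (4.2) with $\alpha^-=e^-=0$ and with $\varphi$ replaced by $1$.

For odd $N$, the grid points with index in $J$ lie symmetrically about the midpoint of a grid interval, so $|J|$ is even. The alternating sequence then satisfies (4.4) at $j_0$ as well, and the proof of Theorem 4.1 applies unchanged. For all sufficiently large odd $N$ the discrete solution is unique, and the number of full switches of its second component is exactly

$$|J|=\#\{i\in\mathbb Z:\ i\text{ odd},\ i^2<N/\sqrt2\}=2^{-1/4}\sqrt N+O(1).$$
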